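# The Minimax Cost of Conditional Variable Importance under Classification Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the quadratic loss, conditional permutation importance has an exact bias correction for any number of conditional draws. Hence $T$ evaluations of a model give its total Sobol index with mean squared error $O(1/T)$. We determine how far this extends to classification accuracy, and to every loss with finitely many outcomes and actions and no dominant action. The covariates have a known density, and the model is an arbitrary black box, with no smoothness or margin condition.

First, we prove that no algorithm attains the rate $1/T$. The worst-case mean squared error is at least of order $(\log T)/T$. It is at least of order $(\log T)(\log\log T)/T$ when the evaluation points are chosen in advance. With the same number of draws at every test point, as in Robust-CPI, it is at least of order $(T\log T)^{-1/2}$, whatever correction is applied.

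Then, we construct two estimators that match the first two bounds up to constants, using only marginal and conditional sampling. Both improve on the rate $(\log T)^2/T$ of standard multilevel Monte Carlo. In particular, adaptive sampling gains a factor of order exactly $\log\log T$.

**Keywords:** variable importance, total Sobol index, conditional permutation, nested Monte Carlo, minimax lower bounds, adaptive sampling.

**Notations.** For $X\in\mathbb R^p$, $X^j$ is the $j$-th coordinate and $X^{-j}$ collects the others. The vector $\widetilde X^{(j)}$ is obtained from $X$ by redrawing $X^j$ from its law given $X^{-j}$. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. The positive constants $c,C$ depend only on the loss and may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. TV and KL are the total variation distance and the Kullback–Leibler divergence.

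## 1 Introduction

The importance of a covariate can be measured by the increase of the optimal risk when the covariate is hidden. Computing this increase seems to require a second model, fitted without the covariate. The Robust-CPI estimator of Reyero Lobo (2024) avoids the second fit by averaging the full model over $n_{\rm cal}$ conditional draws at each test point. Proposition 3.6 of that work shows that, for the quadratic loss, a finite $n_{\rm cal}$ only multiplies the target by $1+1/n_{\rm cal}$. One draw per test point is therefore enough, and the computation is as cheap as estimating a mean.

That work leaves other losses for the future. We show that its conclusion fails for classification, for any estimator, and we find the rates that replace it.

### 1.1 Motivation

**Classification losses:** Reyero-Lobo et al. (2025) extend the estimator to general losses, including the 0–1 loss, under the name Sobol-CPI. Their correction for finite $n_{\rm cal}$ is specific to the quadratic loss. A better correction, or a better allocation of the draws, could conceivably restore the rate $1/T$.

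**Ties:** Analyses of nested simulation usually assume that the best action is rarely close to a tie. This is a poor assumption for variable importance, because hiding an important covariate can create ties. In the exclusive-or example that motivates conditional importance (Reyero Lobo, 2024, Section 1.3), both classes have probability exactly $1/2$ once either covariate is hidden. We therefore impose no margin condition.

### 1.2 Setting

We fix a coordinate $j$ and a known law $P_X$.

**Assumption 1** (Continuous covariates). $p\ge2$ and $P_X$ has a density on $\mathbb R^p$.

**Assumption 2** (Finite decision problem). The outcome $y$ and the action $a$ range over finite sets, and the loss $\ell(a,y)$ lies in $[0,1]$. No action minimizes $\ell(\cdot,y)$ for all $y$ at once.

This covers accuracy with any fixed number of classes, cost-sensitive classification and classification with a reject option. For a probability vector $q$ on the outcomes, the Bayes risk is
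$$\varphi(q):=\min_a\sum_y q_y\,\ell(a,y).$$
A *model* is any measurable map $m$ from $\mathbb R^p$ to such vectors, read as the law of $y$ given $X$. We put $m_{-j}(X^{-j}):=\mathbb E[m(X)\mid X^{-j}]$.

**Definition 1.1** (Generalized total Sobol index). The importance of the $j$-th covariate is
$$\psi(m):=\mathbb E\big[\varphi(m_{-j}(X^{-j}))\big]-\mathbb E\big[\varphi(m(X))\big].$$

This is the difference of optimal risks studied by Williamson et al. (2023). We study the cost of computing it for a given black box $m$. The error made in learning $m$ is a separate question.

**Definition 1.2** (Three classes of algorithms). An algorithm with budget $T$ is a randomized procedure that evaluates $m$ at no more than $T$ points of $\mathbb R^p$ and returns a number $\widehat\psi$.

- An *adaptive* algorithm may choose each point using the previous answers.
- A *non-adaptive* algorithm chooses all its points before seeing any answer.
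- A *balanced* algorithm is a non-adaptive one of the following form. It fixes integers with $n_{\rm test}\,n\le T$, draws $n_{\rm test}$ independent copies of $X^{-j}$, and evaluates $m$ at no more than $n$ values of $x^j$ for each copy.

We denote by $\mathcal R_{\rm ad}(T)$, $\mathcal R_{\rm na}(T)$ and $\mathcal R_{\rm bal}(T)$ the infimum of $\sup_m\mathbb E[(\widehat\psi-\psi(m))^2]$ over each class.

A test label can be simulated from one evaluation of $m$. Thus Robust-CPI and Sobol-CPI, run with the true model and an exact conditional sampler, are balanced with $n=n_{\rm cal}+1$. So is any correction computed from the same evaluations.

### 1.3 Main result

**Theorem 1.3** (Minimax rates). *Under Assumptions 1 and 2, for all sufficiently large $T$,*
$$\mathcal R_{\rm ad}(T)\asymp\frac{\log T}{T},\qquad \mathcal R_{\rm na}(T)\asymp\frac{\log T\,\log\log T}{T},\qquad \frac{c}{\sqrt{T\log T}}\le\mathcal R_{\rm bal}(T)\le\frac{C}{\sqrt T}.$$
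*The upper bounds use $P_X$ only through draws of $X^{-j}$ and draws of $X^j$ given $X^{-j}$.*

Equivalently, a root mean squared error $\varepsilon$ costs of order $\varepsilon^{-2}\log(1/\varepsilon)$ evaluations, and a further factor $\log\log(1/\varepsilon)$ without adaptivity. The lower bounds hold in particular for independent Gaussian covariates, so they do not come from any difficulty in conditional sampling.

Section 3 proves the lower bounds and Section 4 the upper bounds. Section 4.4 treats arbitrary bounded losses for a binary outcome.

## 2 Related work

### 2.1 Conditional Permutation Importance (CPI)

CPI (Chamma et al., 2023) compares the losses at $X$ and at $\widetilde X^{(j)}$. For the quadratic loss on probability vectors, the identity of Reyero Lobo (2024, Section 3.2) reads
$$\psi(m)=\tfrac12\,\mathbb E\|m(X)-m(\widetilde X^{(j)})\|^2 .$$
Averaging over independent pairs gives mean squared error $O(1/T)$. Zhang and Chen (2026) study bias correction and budget allocation for nested estimators of variance-based Sobol indices. These results rely on the quadratic form of the index.

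### 2.2 Nested and multilevel Monte Carlo

The first term of $\psi$ is a nested expectation. The closest algorithms use multilevel Monte Carlo (Heinrich, 1998; Giles, 2015). Bujok et al. (2015) treat piecewise linear functions of a conditional mean, and Giles and Goda (2019) treat finite decision problems. Both obtain the rate $1/T$ under conditions that limit the mass near ties. Giles and Haji-Ali (2019) adapt the number of inner draws, also under such a condition.

Without these conditions, the multilevel bound is $O((\log T)^2/T)$. Example A.1 shows that the standard estimator does lose both logarithms. To our knowledge this was the best general upper bound, and no lower bound of larger order than $1/T$ was known for unrestricted algorithms. Theorem 1.3 improves both sides until they meet.

Our estimators combine multilevel telescoping with two further existing ideas. Thresholding near ties appears in non-regular estimation (Chakraborty et al., 2010). Discarding unpromising items in stages comes from sparse recovery (Haupt et al., 2011; Malloy and Nowak, 2014), and we make it unbiased by Russian roulette, as in Rhee and Glynn (2015).

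### 2.3 Populations of coins

Our lower bounds reduce to estimating $\mathbb E|\theta|$ from tosses of coins with random biases $\theta$. With equally many tosses per coin, Tian et al. (2017) and Vinayak et al. (2019) study estimation of the law of $\theta$. Our balanced bound applies the moment-matching method of Lepski et al. (1999) and Cai and Low (2011), and its proof contains no new technique.

For adaptive tosses, Lee and Valiant (2021) find the cost of estimating the proportions of two separated types of coins. Wang et al. (2022) treat means, quantiles and trimmed means in infinite-armed bandits. Like Lee and Valiant, we bound the information that one coin yields per toss. Our biases are not separated. They occupy about $\log T$ scales, and we must show that a stopping rule cannot be efficient at all of these scales at once.

## 3 First contribution: lower bounds

We reduce the problem to coins in Section 3.1 and define two populations in Section 3.2. Section 3.3 bounds the information in one coin. Sections 3.4 and 3.5 deduce the lower bounds.

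### 3.1 From models to coins

Take $q_0$ and $v$ such that $q_0\pm v$ are probability vectors. For $\theta\in[-1,1]$ and a law $\mu$ on $[-1,1]$, put
$$G(\theta):=\varphi(q_0+\theta v)-\tfrac{1+\theta}2\varphi(q_0+v)-\tfrac{1-\theta}2\varphi(q_0-v),\qquad \Psi(\mu):=\int G\,d\mu .$$

Under Assumption 2, $\varphi$ is not affine. Otherwise, the excess risk of an action that is optimal at the uniform vector would be affine, nonnegative and zero at an interior point, and this action would be dominant. So $\varphi$, which is concave and piecewise linear, has a breakpoint along some segment. Centering a short subsegment there, we choose $q_0,v$ such that
$$G(\theta)=\gamma(1-|\theta|)\quad\text{for some }\gamma>0.\tag{1}$$

Fix an integer $M$ and a coordinate $j'\ne j$. Let $U(x)$ be the distribution function of $X^{j'}$ at $x^{j'}$. Let $V(x)$ be the conditional distribution function of $X^j$ given $X^{-j}=x^{-j}$, evaluated at $x^j$. By Assumption 1, $U(X)$ and $V(X)$ are uniform, and $V(X)$ is independent of $X^{-j}$. We assign to $x$ the row $1\vee\lceil MU(x)\rceil$ and the column $1\vee\lceil MV(x)\rceil$.

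Given $\mu$, we draw a random model as follows. Let $\theta_1,\dots,\theta_M$ be i.i.d. with law $\mu$. Given these, let $\xi_{r,s}\in\{\pm1\}$, $1\le r,s\le M$, be independent with means $\theta_r$. Set
$$m(x):=q_0+\xi_{r,s}\,v\quad\text{when $x$ has row $r$ and column $s$.}$$
The *transcript* of an algorithm consists of its random seed and the answers it receives.

**Lemma 3.1** (Two populations suffice). *Fix an algorithm and two laws $\mu_0,\mu_1$. Let $\mathsf P_i^M$ be the law of the transcript when $m$ is drawn as above from $\mu_i$. If $\limsup_{M\to\infty}\mathrm{TV}(\mathsf P_0^M,\mathsf P_1^M)\le1/2$, then*
$$\sup_m\mathbb E[(\widehat\psi-\psi(m))^2]\ge\tfrac18\big(\Psi(\mu_1)-\Psi(\mu_0)\big)^2 .$$

*Proof.* Let $\bar\xi_r$ be the average of row $r$. On this row $m_{-j}=q_0+\bar\xi_rv$, so $\psi(m)=M^{-1}\sum_rG(\bar\xi_r)$. The summands are i.i.d. and bounded, and their mean tends to $\Psi(\mu_i)$ by continuity of $G$. Thus $\psi(m)\to\Psi(\mu_i)$ in $L^2$.

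Integrating $(u-a)^2+(u-b)^2\ge(a-b)^2/2$ against the minimum of the two transcript laws gives
$$\max_{i}\mathbb E_i\big[(\widehat\psi-\Psi(\mu_i))^2\big]\ge\tfrac14\big(\Psi(\mu_1)-\Psi(\mu_0)\big)^2\big(1-\mathrm{TV}(\mathsf P_0^M,\mathsf P_1^M)\big).$$
The worst-case risk dominates both Bayes risks. We conclude by the triangle inequality in $L^2$, letting $M\to\infty$. □

Each evaluation reveals one entry $\xi_{r,s}$, and the entries of row $r$ are i.i.d. given $\theta_r$. We may therefore answer the $n$-th new entry requested in row $r$ with the $n$-th toss of a coin of mean $\theta_r$. This does not change the law of the transcript.

### 3.2 Two populations spread over many scales

Let $L\ge2$. For $1\le k\le L$, put $\delta_k:=2^{-k}$ and $n_k:=4^k$, and let $\nu_k$ be uniform on $\{\pm\delta_k\}$. Let $\nu_0$ be the point mass at $0$. With $\pi:=1/(2L)$ and $0<t\le\delta_L/2$, define
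$$\mu_0:=\tfrac12\nu_0+\pi\sum_{k=1}^L\nu_k,\qquad \mu_1:=\mu_0+t\pi\sum_{k=1}^L\delta_k^{-1}(\nu_k-\nu_0).$$
The mass removed from $0$ is at most $1/4$, so $\mu_1$ is a probability law. Each scale adds $t\pi$ to the mean of $|\theta|$. By (1),
$$|\Psi(\mu_1)-\Psi(\mu_0)|=\gamma t/2.\tag{2}$$

Consider one coin, with tosses $\xi_1,\xi_2,\dots$, natural filtration $(\mathcal F_n)$ and partial sums $S_n$. Let $\mathbb Q$ be the law of fair tosses. Under $\nu_k$, the density of the first $n$ tosses with respect to $\mathbb Q$ is the martingale
$$\Lambda_k(n)=\tfrac12\prod_{i\le n}(1+\delta_k\xi_i)+\tfrac12\prod_{i\le n}(1-\delta_k\xi_i)=(1-\delta_k^2)^{n/2}\cosh(a_kS_n),$$
where $a_k:=\operatorname{artanh}\delta_k\le2\delta_k$. Its next increment is $\delta_k\xi_{n+1}(1-\delta_k^2)^{n/2}\sinh(a_kS_n)$. Hence
$$\Lambda_k(n)\le\cosh(2\delta_kS_n),\qquad |\Lambda_k(n+1)-\Lambda_k(n)|\le\delta_k|\sinh(2\delta_kS_n)|.\tag{3}$$

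The densities under $\mu_0$ and $\mu_1$ are
$$f_0=\tfrac12+\pi\sum_k\Lambda_k,\qquad f_1=f_0+tH,\qquad H:=\pi\sum_k\delta_k^{-1}(\Lambda_k-1).$$
They satisfy $f_0\ge1/2$ and $f_1\ge f_0/2$. At a bounded stopping time $\tau$, bounding KL by the chi-square divergence gives
$$\mathbb E_{\mathbb Q}\Big[f_0(\tau)\log\frac{f_0(\tau)}{f_1(\tau)}\Big]\le2t^2J(\tau),\qquad J(\tau):=\mathbb E_{\mathbb Q}\Big[\frac{H(\tau)^2}{f_0(\tau)}\Big].\tag{4}$$

### 3.3 The information in one coin

An adaptive algorithm would like to spend its tosses on coins for which $|S_n|/\sqrt n$ is large. The next lemma limits how well this can be done on a fair coin. Put $Y_0:=1$ and $Y_n:=\cosh(4S_n/\sqrt n)$ for $n\ge1$.

**Lemma 3.2** (Occupation bound). *For every bounded stopping time $\tau$,*
$$\mathbb E_{\mathbb Q}\sum_{0\le n<\tau}Y_n\le e^{20}\,\mathbb E_{\mathbb Q}[\tau].$$

*Proof.* Since $\log\cosh$ is convex and vanishes at $0$, we have $\cosh(\lambda u)\le(\cosh u)^\lambda$ for $\lambda\in[0,1]$. Also $\sqrt{1-1/n}\le1-1/(2n)$ and $\cosh u\le e^{u^2/2}$. Therefore, for $n\ge1$,
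$$\mathbb E_{\mathbb Q}[Y_n\mid\mathcal F_{n-1}]=\cosh\Big(\frac4{\sqrt n}\Big)\cosh\Big(\frac{4S_{n-1}}{\sqrt n}\Big)\le e^{8/n}\,Y_{n-1}^{1-\frac1{2n}}=e^{-2/n}\,(e^{20})^{\frac1{2n}}\,Y_{n-1}^{1-\frac1{2n}} .$$
The weighted arithmetic–geometric mean inequality and $e^{-2/n}\le n/(n+2)$ give
$$(n+2)\,\mathbb E_{\mathbb Q}[Y_n\mid\mathcal F_{n-1}]\le nY_{n-1}+e^{20}.$$
So $(n+2)Y_n+\sum_{i<n}(Y_i-e^{20})$ is a supermartingale started at $2$. We apply optional stopping and use $(\tau+2)Y_\tau\ge2$. □

**Proposition 3.3** (Information per toss). *There is an absolute constant $C$ such that:*

*(a) $J(\tau)\le C\,\mathbb E_{\mathbb Q}[\tau]/L$ for every bounded stopping time $\tau$;*

*(b) $J(n)\le Cn/(L\log L)$ for every deterministic $n$.*

*Proof.* All expectations are under $\mathbb Q$. For real numbers $u_k$, the Cauchy–Schwarz inequality gives
$$\frac{\big(\pi\sum_k\delta_k^{-1}u_k\big)^2}{f_0}\le\pi\sum_kn_ku_k^2,\qquad \frac{\big(\pi\sum_k\delta_k^{-1}u_k\Lambda_k\big)^2}{f_0}\le\pi\sum_kn_ku_k^2\Lambda_k.\tag{5}$$
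The first bound uses $\pi L\le f_0$, and the second uses $\pi\sum_k\Lambda_k\le f_0$.

*(a)* We cut scale $k$ at time $n_k$. With $I_k:=\mathbb 1\{\tau>n_k\}$ and $D_k:=\Lambda_k(\tau\wedge n_k)-1$,
$$\Lambda_k(\tau)-1=D_k-I_k\Lambda_k(n_k)+I_k\Lambda_k(\tau).$$
This splits $H(\tau)$ into three sums. We apply the first bound in (5) to the first two, and the second bound to the third. Optional stopping gives $\mathbb E[I_k\Lambda_k(\tau)]=\mathbb E[I_k\Lambda_k(n_k)]$. By (3), both $\Lambda_k(n_k)$ and its square are at most $Y_{n_k}$. Thus
$$J(\tau)\le3\pi\sum_kn_k\,\mathbb E[D_k^2]+6\pi\sum_kn_k\,\mathbb E[I_kY_{n_k}].\tag{6}$$

For $1\le n<n_k$ we have $\delta_k\sqrt n\le1$, so convexity of $\sinh$ on $[0,\infty)$ gives
$$\sinh^2(2\delta_kS_n)\le n\delta_k^2\sinh^2(2S_n/\sqrt n)\le n\delta_k^2Y_n .$$
For $n=0$ the left side vanishes. By orthogonality of martingale increments and (3),
$$\sum_kn_k\,\mathbb E[D_k^2]\le\mathbb E\sum_{n<\tau}Y_n\sum_{k:\,n_k>n}\frac n{n_k}\le\frac43\,\mathbb E\sum_{n<\tau}Y_n.\tag{7}$$

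Next, for $n_k/2\le n<n_k$,
$$\mathbb E[Y_{n_k}\mid\mathcal F_n]=\cosh(4\delta_kS_n)\cosh(4\delta_k)^{n_k-n}\le e^4Y_n .$$
Since $I_k\le\mathbb 1\{\tau>n\}$, we get $\mathbb E[I_kY_{n_k}]\le e^4\,\mathbb E[\mathbb 1\{\tau>n\}Y_n]$. We sum this over the $n_k/2$ admissible values of $n$. These ranges are disjoint for different $k$, so
$$\sum_kn_k\,\mathbb E[I_kY_{n_k}]\le2e^4\,\mathbb E\sum_{n<\tau}Y_n.\tag{8}$$
Inserting (7) and (8) into (6) and applying Lemma 3.2 proves (a).

*(b)* We may assume $n\ge1$. Let $\kappa:=\frac12\log L$ and $K:=\{k:n\delta_k^2\ge\kappa\}$. We write
$$H(n)=\pi\sum_{k\in K}\delta_k^{-1}\Lambda_k(n)-\pi\sum_{k\in K}\delta_k^{-1}+\pi\sum_{k\notin K}\delta_k^{-1}(\Lambda_k(n)-1)=:H_1-H_2+H_3 .$$
By (5), each of $\mathbb E[H_1^2/f_0]$ and $\mathbb E[H_2^2/f_0]$ is at most
$$\pi\sum_{k\in K}n_k\le\frac{4\pi n}{3\kappa}=\frac{4n}{3L\log L}.$$
For $k\notin K$,
$$\mathbb E[(\Lambda_k(n)-1)^2]=\frac{(1+\delta_k^2)^n+(1-\delta_k^2)^n}2-1\le\cosh(n\delta_k^2)-1\le n^2\delta_k^4e^\kappa .$$
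Moreover $\sum_{k\notin K}\delta_k\le2\sqrt{\kappa/n}$. Minkowski's inequality and $f_0\ge1/2$ give
$$\mathbb E[H_3^2/f_0]\le8\pi^2n\kappa e^\kappa=\frac{n\log L}{L^{3/2}}\le\frac{Cn}{L\log L}.$$
We conclude with $H^2\le3(H_1^2+H_2^2+H_3^2)$. □

### 3.4 Adaptive and non-adaptive algorithms

**Theorem 3.4** (Logarithmic lower bounds). *Under Assumptions 1 and 2, for large $T$,*
$$\mathcal R_{\rm ad}(T)\ge c\,\frac{\log T}T,\qquad \mathcal R_{\rm na}(T)\ge c\,\frac{\log T\,\log\log T}T .$$

*Proof.* Fix an algorithm, and let $\tau_r$ be the number of tosses it takes from coin $r$, so that $\sum_r\tau_r\le T$. Let $f_{i,r}$ be the density $f_i$ evaluated on that coin. Given the seed, a feasible sequence of answers has probability $\prod_r2^{-\tau_r}f_{i,r}(\tau_r)$ under $\mu_i$. Hence
$$\mathrm{KL}(\mathsf P_0^M,\mathsf P_1^M)=\sum_{r=1}^M\mathbb E_0\Big[\log\frac{f_{0,r}(\tau_r)}{f_{1,r}(\tau_r)}\Big].$$

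Let $\mathcal G_r$ be generated by the seed and the entire toss sequences of the other coins. It is independent of coin $r$. Given $\mathcal G_r$, whether toss $n+1$ of coin $r$ is ever requested depends only on its first $n$ tosses. So $\tau_r$ is a bounded stopping time for this coin, however the algorithm interleaves its requests.

By (4) and Proposition 3.3(a), the $r$-th term, conditionally on $\mathcal G_r$, is at most $Ct^2\mathbb E_{\mathbb Q}[\tau_r]/L$. Since $f_0\ge1/2$, we have $\mathbb E_{\mathbb Q}[\tau_r]\le2\,\mathbb E_0[\tau_r\mid\mathcal G_r]$. Summing over $r$,
$$\mathrm{KL}(\mathsf P_0^M,\mathsf P_1^M)\le Ct^2\,T/L .$$
If the algorithm is non-adaptive, the seed determines every $\tau_r$. Proposition 3.3(b) then gives the bound $Ct^2\,T/(L\log L)$.

Take $L=\lfloor\frac14\log_2T\rfloor$. Take $t^2=cL/T$ in the adaptive case and $t^2=cL(\log L)/T$ in the non-adaptive case, with $c$ small enough that $\mathrm{KL}\le1/2$. As $\delta_L\ge T^{-1/4}$, the condition $t\le\delta_L/2$ holds for large $T$. Pinsker's inequality gives $\mathrm{TV}\le1/2$ for every $M$. By Lemma 3.1 and (2), the worst-case risk is at least $\gamma^2t^2/32$. □

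### 3.5 A common number of draws cannot be corrected

We use the following consequence of Bernstein's theorem on polynomial approximation of $|u|$ (Cai and Low, 2011, Lemma 1). For every even $d\ge2$, there are two probability laws on $[-1,1]$ with the same moments up to order $d$, whose means of $|u|$ differ by at least $c/d$. Here $c$ is absolute.

**Proposition 3.5** (Balanced lower bound). *Under Assumptions 1 and 2, $\mathcal R_{\rm bal}(T)\ge c\,(T\log T)^{-1/2}$ for large $T$.*

*Proof.* Fix a balanced algorithm with parameters $n_{\rm test},n$ and worst-case risk $R$.

First take two laws on $\{0,1\}$ that give mass $1/2$ and $1/2+(8n_{\rm test})^{-1/2}$ to the point $1$. The chi-square divergence of the second from the first is $1/(2n_{\rm test})$. The seed selects at most $n_{\rm test}$ rows, so the transcript laws are within $1/2$ in total variation. Lemma 3.1 gives $R\ge c/n_{\rm test}$.

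Next let $d$ be the smallest even integer with $2^d\ge4T$. Rescale the two moment-matched laws by $\alpha$, where $\alpha^2:=1\wedge d/(4en)$. For any law of $\theta$, the density of $n$ tosses with respect to $\mathbb Q$ is $\sum_{I\subset\{1,\dots,n\}}\mathbb E[\theta^{|I|}]\prod_{i\in I}\xi_i$. By orthogonality, the squared $L^2(\mathbb Q)$ distance between our two densities is at most
$$4\sum_{i>d}\binom ni\alpha^{2i}\le4\sum_{i>d}\Big(\frac{en\alpha^2}i\Big)^i\le\frac43\,4^{-d}.$$
The total variation distance is thus at most $2^{-d}$ per coin. Two test points share a row with probability at most $n_{\rm test}^2/M$, which tends to $0$. So Lemma 3.1 applies and gives $R\ge c\alpha^2/d^2$.

If $\alpha=1$, this exceeds the claimed bound. Otherwise $R\ge c/(nd)$, and the geometric mean of our two bounds is $c\,(n_{\rm test}\,n\,d)^{-1/2}\ge c\,(T\log T)^{-1/2}$. □

## 4 Second contribution: estimators that attain the bounds

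Let $A$ be the number of actions and $Z:=X^{-j}$. Define the random vector $r\in[0,1]^A$ by $r_a:=\sum_ym_y(X)\ell(a,y)$, and put $\rho:=\mathbb E[r\mid Z]$. Then
$$\psi=\mathbb E[\min_a\rho_a]-\mathbb E[\min_ar_a].\tag{9}$$
We only use the ability to draw $Z$ and then, at unit cost, conditionally independent copies of $r$. In this section, constants depend only on $A$.

Given $Z$, let $\bar r[n]$ denote the average of $n$ fresh copies of $r$. Hoeffding's inequality gives
$$\mathbb P\big(\|\bar r[n]-\rho\|_\infty>u\mid Z\big)\le2Ae^{-2nu^2},\qquad \mathbb E\big[\|\bar r[n]-\rho\|_\infty^4\mid Z\big]\le C/n^2.\tag{10}$$
The average of $\min_a\bar r[n]_a-\min_ar_a$ over $n_{\rm test}$ test points therefore has mean squared error at most $C/n+C/n_{\rm test}$. Taking both integers of order $\sqrt T$ proves $\mathcal R_{\rm bal}(T)\le C/\sqrt T$.

### 4.1 Decisions that are stable at ties

At an exact tie, the empirically best action keeps changing as draws accumulate. A standard multilevel estimator pays for these changes at every level. We instead choose uniformly among all nearly optimal actions.

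For $u\in[0,1]^A$, define the *gaps* $g_a(u):=u_a-\min_bu_b$. They satisfy
$$|g_a(u)-g_a(u')|\le2\|u-u'\|_\infty.\tag{11}$$
For $k\ge0$, put $\delta_k:=2^{-k}$, and let $d_k(u)$ be the uniform probability vector on $\{a:g_a(u)\le\delta_k\}$. In particular, $d_0$ is always uniform on all actions. By (11),
$$0\le\langle d_k(u),\rho\rangle-\min_a\rho_a\le\delta_k+2\|u-\rho\|_\infty.\tag{12}$$

Fix $L\ge2$, and let $B=2^b$ be the power of two in $[128\log L,\,256\log L)$.

**Definition 4.1** (Multilevel-CPI). Put $\Delta_0:=\langle d_0,r\rangle-\min_ar_a$. For $1\le k\le L$, draw $Z$ and three conditionally independent averages
$$u=\bar r[B4^k],\qquad u'=\bar r[B4^{k-1}],\qquad u''=\bar r[B4^k],$$
and put
$$\Delta_k:=\big\langle d_k(u)-d_{k-1}(u'),\,u''\big\rangle .$$
The estimate $\widehat\psi_{\rm ML}$ is the sum, over $0\le k\le L$, of the average of $4^{L-k}$ copies of $\Delta_k$. All copies are independent, each with its own $Z$.

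We call a level $k\ge1$ *active* for $Z$ if some gap $g_a(\rho)$ lies in $[\delta_k/2,\,4\delta_k]$. Each $Z$ has at most $4A$ active levels, however large $L$ is.

**Lemma 4.2** (Bias and second moments). *We have $|\sum_{k=0}^L\mathbb E[\Delta_k]-\psi|\le C2^{-L}$. For $1\le k\le L$,*
$$4^k\,\mathbb E[\Delta_k^2\mid Z]\le\begin{cases}C&\text{if $k$ is active for $Z$,}\\ Ce^{-B/64}&\text{otherwise.}\end{cases}$$

*Proof.* Let $v_k:=\mathbb E[\langle d_k(\bar r[B4^k]),\rho\rangle\mid Z]$. Since $u''$ is conditionally independent of $(u,u')$, we have $\mathbb E[\Delta_k\mid Z]=v_k-v_{k-1}$ for $k\ge1$. The sum of the means therefore telescopes to $\mathbb E[v_L]-\mathbb E[\min_ar_a]$. The bias bound follows from (9), (10) and (12).

Let $\eta$ be the largest of the sup-norm distances from $u,u',u''$ to $\rho$. By (12),
$$|\Delta_k|\le|\langle d_k(u)-d_{k-1}(u'),\rho\rangle|+2\eta\le2\delta_k+4\eta .$$
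So $\mathbb E[\Delta_k^4\mid Z]\le C\delta_k^4$ by (10), which settles the active case.

Suppose that $k$ is not active and $\eta\le\delta_k/4$. By (11), a true gap below $\delta_k/2$ stays below $\delta_k$ at both $u$ and $u'$. A true gap above $4\delta_k$ stays above $2\delta_k=\delta_{k-1}$. Hence $d_k(u)=d_{k-1}(u')$ and $\Delta_k=0$. Finally, (10) gives $\mathbb P(\eta>\delta_k/4\mid Z)\le6Ae^{-B/32}$, and the Cauchy–Schwarz inequality completes the proof. □

### 4.2 The non-adaptive rate

**Theorem 4.3** (Error of Multilevel-CPI). *For large $T$ and a suitable $L$, $\widehat\psi_{\rm ML}$ is non-adaptive, uses at most $T$ evaluations, and satisfies, for every model,*
$$\mathbb E[(\widehat\psi_{\rm ML}-\psi)^2]\le C\,\frac{\log T\,\log\log T}T .$$

*Proof.* By Lemma 4.2, the squared bias is at most $C4^{-L}$. The variance is at most
$$4^{-L}\sum_{k=0}^L4^k\,\mathbb E[\Delta_k^2]\le C4^{-L}\big(1+4A+Le^{-B/64}\big)\le C4^{-L}.$$
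The evaluation points do not depend on $m$, and there are at most $(1+3BL)4^L$ of them. Take the largest $L$ for which this number is at most $T$. Then $L\asymp\log T$ and $4^{-L}\le CL(\log L)/T$. □

### 4.3 The adaptive rate

The oversampling factor $B$ causes the $\log\log T$. We avoid paying for it at most levels by screening each test point first.

**Definition 4.4** (Screened increment). Fix $k\ge1$, draw $Z$, and set $W=1$. For the stages $i=0,\dots,b-1$:

1. Draw a fresh average $\bar r[2^i4^k]$. The stage is *flagged* if one of its gaps lies in $[\delta_k/4,\,8\delta_k]$.
2. If the stage is flagged, continue.
3. Otherwise, with probability $3/4$ set $W=0$ and stop. With probability $1/4$, multiply $W$ by $4$ and continue.

If $W\neq0$ at the end, compute $\Delta_k$ at the same $Z$ from fresh draws, which we count as stage $b$, and return $\Delta_k^\star:=W\Delta_k$. Otherwise return $\Delta_k^\star:=0$.

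We put $\Delta_0^\star:=\Delta_0$, and define $\widehat\psi^\star$ as in Definition 4.1 with $\Delta_k^\star$ in place of $\Delta_k$.

**Lemma 4.5** (Error and cost after screening). *We have $\mathbb E[(\widehat\psi^\star-\psi)^2]\le C4^{-L}$. There is a constant $C_1$ such that the number $N$ of evaluations satisfies*
$$\mathbb P(N>2C_1L4^L)\le CB/L .$$

*Proof.* Imagine that all screening stages are run even after a stop. Given $Z$, the weight $W$ is then a product of $b$ independent factors, and is independent of $\Delta_k$. Each factor has mean $1$ and second moment $1+3\,\mathbb P(\text{not flagged}\mid Z)$. In particular $\mathbb E[\Delta_k^\star]=\mathbb E[\Delta_k]$, so the bias is unchanged.

*Variance.* If $k$ is active, stage $i$ is flagged whenever its average is within $\delta_k/8$ of $\rho$. By (10),
$$\mathbb E[W^2\mid Z]\le\prod_{i\ge0}\big(1+6Ae^{-2^i/32}\big)\le C .$$
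If $k$ is not active, we use $\mathbb E[W^2\mid Z]\le4^b=B^2$. Lemma 4.2 then gives
$$\sum_{k=0}^L4^k\,\mathbb E[(\Delta_k^\star)^2]\le C\big(1+4A+LB^2e^{-B/64}\big)\le C,$$
because $e^{-B/64}\le L^{-2}$. The variance is thus at most $C4^{-L}$.

*Cost.* Stage $i\le b$ costs at most $3\cdot2^i4^k$, and one copy of $\Delta_k^\star$ never costs more than $4B4^k$. Call $k$ *near* for $Z$ if some gap of $\rho$ lies in $[\delta_k/8,\,16\delta_k]$. Each $Z$ has at most $8A$ near levels.

At any other level, a flag requires an error larger than $\delta_k/16$. At stage $i$ this has probability at most $2Ae^{-2^i/128}$. The probability of reaching stage $i$ is therefore at most
$$\prod_{i'<i}\Big(\tfrac14+2Ae^{-2^{i'}/128}\Big)\le C4^{-i},$$
and the expected cost given $Z$ is at most $C4^k$. Summing over levels and copies,
$$\mathbb E[N]\le C4^L(L+B)\le C_1L4^L .$$
Finally, $N$ is a sum of independent nonnegative terms bounded by $4B4^L$. Hence $\operatorname{Var}(N)\le4B4^L\,\mathbb E[N]$, and Chebyshev's inequality gives the tail bound. □

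**Theorem 4.6** (Error with adaptive sampling). *For large $T$, there is an adaptive algorithm that always uses at most $T$ evaluations and has mean squared error at most $C(\log T)/T$ for every model.*

*Proof.* Take the largest $L$ with $2C_1L4^L\le T/2$, and run $\widehat\psi^\star$. If it is about to exceed $T/2$ evaluations, abort it and return an independent run of $\widehat\psi_{\rm ML}$ with budget $\lfloor T/2\rfloor$. By Lemma 4.5 and Theorem 4.3, the mean squared error is at most
$$C4^{-L}+\frac{CB}L\cdot\frac{\log T\,\log\log T}T\le C\,\frac{\log T}T+C\,\frac{(\log\log T)^2}T .$$
The first term dominates. □

Together with Section 3, this proves Theorem 1.3.

### 4.4 Towards more general losses

For a binary outcome, no bounded loss is harder than accuracy, up to constants. Here we identify $m(x)$ with the probability that $y=1$, and define $\varphi$ with an infimum over the actions.

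**Corollary 4.7** (Bounded losses for a binary outcome). *Let Assumption 1 hold, let $y\in\{0,1\}$, and let $\ell$ take values in $[0,1]$ on an arbitrary action set. Then the upper bounds on $\mathcal R_{\rm ad}$ and $\mathcal R_{\rm na}$ in Theorem 1.3 hold. If $\varphi$ fails to be differentiable at some point of $(0,1)$, the matching lower bounds hold too.*

*Proof.* The function $\varphi$ is concave and $1$-Lipschitz on $[0,1]$. Thus
$$\varphi(q)=\varphi(0)+\varphi'(1-)\,q+\int_{(0,1)}(q\wedge s)\,w(ds),$$
where $w=-\varphi''$ is a measure of total mass $|w|\le2$. The affine part cancels in $\psi$, so $\psi=0$ if $w=0$. Otherwise, draw $s$ from $w/|w|$ independently of $X$. Then $\psi/|w|$ has the form (9) with $Z=(X^{-j},s)$ and $r=(m(X),s)$. Theorems 4.3 and 4.6 apply with $A=2$.

Now suppose that $\varphi'(q_0-)-\varphi'(q_0+)=2\gamma>0$, and take $v=q_0\wedge(1-q_0)$ in Section 3.1. Concavity gives
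$$G(0)-\tfrac12\big(G(\delta_k)+G(-\delta_k)\big)\ge\gamma v\delta_k .$$
So (2) is replaced by $|\Psi(\mu_1)-\Psi(\mu_0)|\ge\gamma vt/2$. Lemma 3.1 only uses continuity of $G$, and the rest of the proof of Theorem 3.4 is unchanged. □

## 5 Conclusion / Perspectives

### 5.1 Conclusions

The exact correction of Robust-CPI has no counterpart for classification losses. With a common number of draws per test point, the worst-case mean squared error is $T^{-1/2}$ up to a logarithmic factor. Unequal allocation lowers it to order $(\log T)(\log\log T)/T$, and adaptive allocation to order $(\log T)/T$. No black-box algorithm can remove the last logarithm, which comes from near-ties spread over many scales.

### 5.2 Perspectives

Our constants are large and were not optimized, so we make no claim about performance at practical budgets. We have not determined their sharp dependence on the number of actions, nor closed the factor $\sqrt{\log T}$ between the two balanced bounds.

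The hard models are piecewise constant on a fine partition. Known smoothness or margin conditions can allow faster rates. Finally, our results do not cover infinite action sets with three or more outcomes, or unbounded losses such as the cross-entropy.

## A An explicit example

**Example A.1** (Standard multilevel Monte Carlo on the exclusive-or). Let $X\sim\mathcal N(0,I_2)$ and $y=\mathbb 1\{X^1X^2<0\}$, with the 0–1 loss and $j=1$. The first term of $\psi$ is $(1-\mathbb E|\theta|)/2$, where $\theta=\mathbb E[2y-1\mid X^2]=0$. Each conditional draw produces a fair sign.

The usual antithetic estimator of $\mathbb E|\theta|$ takes $2^k$ draws at level $k\in\{1,\dots,L\}$. If $s,s'$ are the means of the two halves, its increment is
$$\Big|\frac{s+s'}2\Big|-\frac{|s|+|s'|}2=-(|s|\wedge|s'|)\,\mathbb 1\{ss'<0\}.$$
This variable is non-constant for every $k$. After multiplication by $2^{k/2}$, it has a non-degenerate limit by the central limit theorem. Its variance is therefore at least $c2^{-k}$.

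The bias of the estimator is the mean absolute value of an average of $2^L$ fair signs, which is at least $c2^{-L/2}$. Suppose that level $k$ uses $N_k$ independent copies, with $\sum_kN_k2^k\le T$. By the Cauchy–Schwarz inequality, the mean squared error is at least
$$c\,2^{-L}+c\sum_{k=1}^L\frac1{2^kN_k}\ge c\Big(2^{-L}+\frac{L^2}T\Big)\ge c\,\frac{(\log T)^2}T .$$
This holds for every deterministic choice of $L$ and of the $N_k$. Theorems 4.3 and 4.6 thus improve on the standard estimator itself, and not only on its analysis.
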